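# How Little Is Needed to Prove the Limits of a Stochastic Summary? One Penalty and One Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proves two theorems on what a summary of a random update determines about future learning. The first identifies the largest disagreement between laws sharing a summary with twice a uniform approximation error. The second gives SGD systems that agree through any prescribed moment order but assign almost opposite probabilities to a threshold crossing. We give simpler proofs of both at full strength. For the first, differentiating one quadratic penalty replaces the Hahn–Banach theorem, the representation of signed functionals, and the Jordan decomposition. The only outside input is compactness of the set of probability laws. For the second, we read two datasets off the integer coefficients of one polynomial. Its roots give the moment identities and its constant term gives the probability gap. The systems separate after one SGD step, so no analysis of crossing times is needed.

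## 1 Introduction

Why can two update laws share a summary and still disagree about the future? Anonymous (2026), which we call the source paper, answers with an exact characterization and an SGD counterexample. These are its only two theorems, and its abstract announces both, so we prove both.

In each case, the work lies in producing two laws with the same summary. For the characterization, the source paper appeals to generalized moment duality. The shortest general proof we know obtains a linear functional from the Hahn–Banach theorem, represents it by a signed measure of equal norm, and splits that measure into two laws. The duality itself is delegated to the first of these steps.

For the counterexample, the source paper shifts probability while preserving moments. It shows that one special draw forces a crossing and that paths avoiding this draw never cross. It then tunes the probability of the draw and the horizon. (Our comparisons use the outlines in its main text. Its appendix was not available to us.)

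Both pairs of laws can be obtained more directly:

1. **A quadratic penalty proves the duality.** We maximize the disagreement between two laws minus a sum of squared summary mismatches. The mismatches at the maximizer are the coefficients of an approximating function, and the sharp bound follows in one line (Section 2).

2. **One polynomial and one step give the counterexample.** The two datasets are explicit. The horizon is $H=1$ for every moment order and every accuracy, and a single smooth observable serves in all cases (Sections 2.1 and 3).

Penalty methods and moment matching on geometric progressions are both established ideas. Section 4 credits them and compares the proofs.

## 2 What does a summary leave undecided?

**What is being predicted?** Let $\mathcal Z$ be the nonempty space of possible updates, and let $C(\mathcal Z)$ be its continuous real functions. A function $v\in C(\mathcal Z)$ gives the expected future consequence of each update. The source paper calls $v$ the backward observable. The task is to predict $\mathbb E_\mu[v]$ for an update law $\mu$.

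**What does the predictor know?** It knows $\mathbb E_\mu[s]$ for every $s$ in a linear space $\mathcal S\subset C(\mathcal Z)$, which may have any dimension. Write $\mu\equiv_{\mathcal S}\nu$ if two laws agree on all these expectations, and set

$$
\Omega_{\mathcal S}(v)=\sup_{\mu\equiv_{\mathcal S}\nu}\bigl|\mathbb E_\mu[v]-\mathbb E_\nu[v]\bigr|,
\qquad
\widetilde{\mathcal S}=\overline{\mathcal S+\mathbb R1}^{\,\|\cdot\|_\infty}.
$$

**Theorem 1** (Observable-resolution characterization; Anonymous, 2026). *For every compact Hausdorff space $\mathcal Z$, linear space $\mathcal S\subset C(\mathcal Z)$, and $v\in C(\mathcal Z)$,*

$$
\Omega_{\mathcal S}(v)=2\operatorname{dist}_\infty(v,\widetilde{\mathcal S}).
$$

*Among predictors of $\mathbb E_\mu[v]$ that use only the summary, the least worst-case error is $\operatorname{dist}_\infty(v,\widetilde{\mathcal S})$.*

**Where do the extremal laws come from?** We allow the two laws to disagree on finitely many summary functions, at a quadratic cost. At the best pair, the derivative of the objective is integration against $v-g$ for an explicit $g\in\mathcal S$. Moving the two laws toward the highest and lowest points of $v-g$ cannot help. The pair therefore already realizes the whole range of $v-g$, which is at least twice the approximation error. Compactness gives one pair that achieves this bound under every such cost, and that pair can have no mismatch. Appendix A.1 gives the proof.

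### 2.1 No finite moment order decides even one step

Take the loss $\ell_z(\theta)=\frac12(\theta-z)^2$ and run SGD with step size $\eta=3/4$:

$$
\theta_0=0,\qquad \theta_{t+1}=\tfrac14\theta_t+\tfrac34Z_t,
\tag{1}
$$

where the $Z_t$ are independent draws from a data law. A *finite empirical law* is the law of a uniform draw from a finite dataset, with repeated records allowed.

**Theorem 2** (Finite-order nonidentification; Anonymous, 2026, here with $H=1$). *Let $k\ge1$ and $\epsilon>0$. There are distinct finite empirical laws $\rho,\sigma$ with the same support for which the systems (1) satisfy the following.*

*(a) They have the same population objective and minimizer.*

*(b) At every $\theta$, they have the same raw update moments through degree $k$.*

*(c) For every $n$, each polynomial in $(\theta_0,\dots,\theta_n)$ of total degree at most $k$ has the same expectation under both.*

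*(d) At horizon $H=1$,*

$$
\mathbb P_\rho\Bigl(\max_{t\le H}\theta_t\ge\tfrac12\Bigr)-\mathbb P_\sigma\Bigl(\max_{t\le H}\theta_t\ge\tfrac12\Bigr)>1-\epsilon .
$$

*(e) Some bounded $C^\infty$ function of the trajectory equals the indicator of this event on all reachable paths.*

For weights $c_i$ placed at the points $q^i$, the $j$th moment is the value of the polynomial $\sum_i c_ix^i$ at $x=q^j$. Cancelling moments therefore amounts to prescribing roots. We use

$$
P(x)=(x-1)(q-x)(q^2-x)\cdots(q^m-x),\qquad m=\max\{k,2\}.
$$

The positive coefficients count the records of one dataset, and the negative coefficients count those of the other. As $q$ grows, the normalized polynomial tends to $x-1$. Each dataset then concentrates on its own single value, and one step tells them apart. Appendix A.2 gives the proof.

## 3 Exact gaps and horizons

What do the datasets look like, and how much depends on stopping after one step? The answers below are not needed for either theorem.

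**When mean and variance are matched.** For $m=2$ and $q=10$, we have $P(x)=-1000+1110x-111x^2+x^3$. We divide the points by $q$ and add one copy of each to both datasets, so that the supports coincide.

| Record | $0.1$ | $1$ | $10$ | $100$ |
|---|---:|---:|---:|---:|
| Copies in $\rho$ | 1 | 1111 | 1 | 2 |
| Copies in $\sigma$ | 1001 | 1 | 112 | 1 |

Each dataset has $1115$ records, sum $1321.1$, and sum of squares $21211.01$. The first step crosses $1/2$ unless it draws $0.1$, so the probability gap is $1000/1115$. In general the gap exceeds $1-3/q$, whatever the moment order.

**When the horizon is prescribed.** The same family works for every fixed $H\ge1$, once $q$ is large enough.

**When the data must be bounded.** At $H=1$, an affine change of variable moves all records into $[0,1]$ and preserves Theorem 2. The smooth observable then depends on $k$ and $\epsilon$. Appendix A.3 verifies these three claims.

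## 4 Related work

Theorem 1 belongs to generalized moment theory (Kemperman, 1968; Tardella, 2001). The argument through Hahn–Banach and Riesz representation is standard in statistical lower bounds (Lepski et al., 1999; Cai & Low, 2011; Kang et al., 2026). Wu & Yang (2016, Appendix E) give a short proof from Chebyshev's alternation theorem, which covers polynomials on an interval. With those theorems taken as given, these proofs are also brief. Our simplification is that the duality step becomes a single derivative, written out in full, with no extension, separation, minimax, or alternation theorem behind it. We still use Tychonoff's theorem and Riesz representation for positive functionals, but only through compactness of the probability laws, a fact that involves neither $\mathcal S$ nor $v$.

Quadratic penalties go back to Courant (1943). Beltrami (1969) and McShane (1973) used them to prove multiplier rules, reading the multipliers off the constraint violations. Reduction to finite sets by compactness is familiar from minimax theory (Fan, 1953). We combine these two devices. Because $\mathcal S$ is closed under scaling, one compactness argument both handles infinite dimension and makes the constraints exact.

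It is well known that moments can leave threshold probabilities poorly determined (Lindsay & Basak, 2000). Laws with equal moments on geometric progressions are studied by Berg (1998) and Ostrovska & Turan (2018). The construction closest to ours is that of Cristi et al. (2026). Their Theorem 3.1 gives two laws that share all moments and concentrate on different atoms. The binary case of their Theorem 3.2 takes its weights from $\prod_{j\ge0}(1+xq^{-j})$. Up to signs and normalization, our polynomial is a finite part of this product, so we do not claim the mechanism as new. Their laws have infinite, disjoint supports, whereas Theorem 2 needs finite datasets with a common support. Stopping the product gives integer multiplicities, keeps the required moments exact, and removes all convergence estimates.

For optimizers, Li (2026, Appendix A.7) gives finite data pools with equal gradient mean and variance functions but different exit laws. The source paper treats every finite order and a gap approaching one. Compared with its outline, our proof drops both claims about multistep paths and the tuning of the horizon. The source paper leaves the growth of $H$ with $k$ unspecified, and our proof shows that no growth is required.

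## 5 Conclusion: both pairs of laws can be found directly

The extremal laws of Theorem 1 come from maximizing a penalized disagreement. The datasets of Theorem 2 come from expanding a polynomial with prescribed roots. Neither proof calls on a duality theorem, and the failure of finite moment summaries is already visible in the first SGD update.

## Reproducibility statement

Appendix A contains the complete proofs. They use no result of the source paper and no computer calculation.

## AI use statement

This note was written by an AI system. Its proofs have not been formally verified.

## References

Anonymous. What stochastic information matters for learning? Observable-relative equivalence and control. Submission to ICLR 2027, 2026.

E. J. Beltrami. A constructive proof of the Kuhn–Tucker multiplier rule. *Journal of Mathematical Analysis and Applications*, 26:297–306, 1969.

C. Berg. On some indeterminate moment problems for measures on a geometric progression. *Journal of Computational and Applied Mathematics*, 99:67–75, 1998.

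T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

R. Courant. Variational methods for the solution of problems of equilibrium and vibrations. *Bulletin of the American Mathematical Society*, 49:1–23, 1943.

A. Cristi, M. Russo, and J. Zhang. Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090, 2026.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

G. B. Folland. *Real Analysis*. Wiley, second edition, 1999.

B. Kang, Y. Polyanskiy, and A. Teh. Function estimation in the empirical Bayes setting. arXiv:2601.18689, 2026.

J. H. B. Kemperman. The general moment problem, a geometric approach. *Annals of Mathematical Statistics*, 39(1):93–122, 1968.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

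H. Li. Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191, 2026.

B. G. Lindsay and P. Basak. Moments determine the tail of a distribution (but not much else). *The American Statistician*, 54(4):248–251, 2000.

E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

S. Ostrovska and M. Turan. Discrete Stieltjes classes for log-Heine type distributions. arXiv:1808.03086, 2018.

L. Tardella. A note on estimating the diameter of a truncated moment class. *Statistics & Probability Letters*, 54(2):115–124, 2001.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016. arXiv:1407.0381.

## A Proofs

### A.1 Proof of Theorem 1

We use one standard fact: *the regular Borel probability laws on a compact Hausdorff space are compact in the coarsest topology that makes $\mu\mapsto\mathbb E_\mu[f]$ continuous for every continuous $f$* (see Folland, 1999, Chapters 4 and 7). For finite $\mathcal Z$, this says that the probability simplex is compact. The upper bounds below hold for nonregular laws too, so it does not matter whether those are admitted.

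Let $d=\operatorname{dist}_\infty(v,\widetilde{\mathcal S})$ and $\operatorname{osc}f=\max f-\min f$. The best constant approximation to $f$ has error $\frac12\operatorname{osc}f$, and taking a closure does not change a distance. Hence

$$
2d=\inf_{s\in\mathcal S}\operatorname{osc}(v-s).
\tag{2}
$$

For a difference of laws $D=\mu-\nu$, write $Df=\mathbb E_\mu[f]-\mathbb E_\nu[f]$. The differences of regular laws form a compact convex set $\mathcal D$, on which each map $D\mapsto Df$ is continuous.

**Upper bound.** If $\mu\equiv_{\mathcal S}\nu$, then $|Dv|=|D(v-s)|\le\operatorname{osc}(v-s)$ for every $s\in\mathcal S$. By (2), $\Omega_{\mathcal S}(v)\le2d$.

**Lower bound.** For a finite set $F\subset\mathcal S$, let $D\in\mathcal D$ maximize

$$
J_F(D)=Dv-\tfrac12\sum_{s\in F}(Ds)^2,
\qquad\text{and put}\qquad
g=\sum_{s\in F}(Ds)\,s\in\mathcal S .
$$

Let $E=\delta_a-\delta_b$, where $a$ maximizes and $b$ minimizes $v-g$. The derivative of $J_F(D+t(E-D))$ at $t=0$ is $(E-D)(v-g)$. It is at most zero, because the segment from $D$ to $E$ lies in $\mathcal D$. Therefore

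$$
2d\;\le\;\operatorname{osc}(v-g)\;=\;E(v-g)\;\le\;D(v-g)\;=\;Dv-\sum_{s\in F}(Ds)^2\;\le\;J_F(D).
$$

Thus each closed set $C_F=\{D\in\mathcal D:J_F(D)\ge2d\}$ is nonempty. Since $C_{F\cup G}\subset C_F\cap C_G$, compactness gives a point $D^*=\mu^*-\nu^*$ lying in all of them. Taking $F=\{\lambda s\}$ yields

$$
D^*v\ge2d+\tfrac12\lambda^2(D^*s)^2
\qquad\text{for all }s\in\mathcal S,\ \lambda\in\mathbb R .
$$

This forces $D^*s=0$ for all $s\in\mathcal S$, and $D^*v\ge2d$. So $\mu^*\equiv_{\mathcal S}\nu^*$ and $\Omega_{\mathcal S}(v)=2d$.

**Prediction.** A predictor gives the same answer for $\mu^*$ and $\nu^*$, so it errs by at least $d$ on one of them. Conversely, the values of $\mathbb E_\mu[v]$ compatible with a given summary form a set of diameter at most $2d$. The midpoint of its infimum and supremum errs by at most $d$. ∎

### A.2 Proof of Theorem 2

**The datasets.** Let $m=\max\{k,2\}$. For an integer $q\ge4$, define integers $c_i$ and points $z_i$, for $0\le i\le m+1$, by

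$$
P(x)=(x-1)\prod_{j=1}^m(q^j-x)=\sum_{i=0}^{m+1}c_ix^i,
\qquad z_i=q^{i-1}.
$$

Put $1+\max\{c_i,0\}$ copies of $z_i$ in the first dataset and $1+\max\{-c_i,0\}$ copies in the second. Their empirical laws $\rho$ and $\sigma$ have the same support. The multiplicities of $z_i$ differ by $c_i$, and

$$
\sum_i c_iz_i^{\,j}=q^{-j}P(q^j)=0\qquad(0\le j\le m).
$$

The case $j=0$ shows that the datasets have the same size $N$. The other cases show that $\rho$ and $\sigma$ have the same moments through degree $m$.

**Agreement (a)–(c).** The loss $\frac12(\theta-z)^2$ and the update powers $(\eta(z-\theta))^j$, for $j\le k$, are polynomials in $z$ of degree at most $m$. This gives (a) and (b). By (1), each iterate is linear in the draws. A trajectory polynomial of total degree at most $k$ is therefore a linear combination of monomials $\prod_tZ_t^{a_t}$ with every $a_t\le k$. By independence, such a monomial has expectation $\prod_t\mathbb E[Z_t^{a_t}]$, which is the same under both laws. This gives (c).

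**Separation (d).** If $Z_0=z_0=1/q$, then $\theta_1<1/4$. Otherwise $Z_0\ge1$ and $\theta_1\ge3/4$. Writing $Q=q\cdot q^2\cdots q^m=-c_0$, we find that the gap in (d) is exactly

$$
\sigma(z_0)-\rho(z_0)=Q/N .
$$

It is positive, so $\rho\ne\sigma$. As $q\to\infty$ with $m$ fixed,

$$
P(x)/Q=(x-1)\prod_{j=1}^m(1-x/q^j)\longrightarrow x-1
$$

coefficient by coefficient. Hence $N/Q=(m+2)/Q+\sum_i\max\{c_i/Q,0\}\to1$, and the gap exceeds $1-\epsilon$ for large $q$.

**Smooth observable (e).** Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. By the two cases above, $\varphi(\theta_1)$ equals the event indicator on every reachable path. ∎

### A.3 The supplementary claims of Section 3

**The explicit gap.** The coefficients of $-P(-x)=(x+1)\prod_{j=1}^m(q^j+x)$ are the numbers $|c_i|$. Setting $x=1$ and using $\sum_ic_i=0$ gives $N=m+2+\prod_{j=1}^m(q^j+1)$. For $q\ge4$ and $m\ge2$,

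$$
\prod_{j=1}^m(1+q^{-j})\le\Bigl(1-\sum_{j\ge1}q^{-j}\Bigr)^{-1}=1+\frac1{q-2}\le1+\frac2q,
\qquad
\frac{m+2}{Q}\le\frac{q^m}{q^{m+1}}=\frac1q .
$$

Thus $N/Q\le1+3/q$, and so $Q/N>1-3/q$.

**A prescribed horizon.** All iterates are nonnegative. They stay below $1/4$ while every draw equals $z_0$, and any other draw puts the next iterate at or above $3/4$. The gap at horizon $H$ is therefore

$$
\sigma(z_0)^H-\rho(z_0)^H=\frac{(Q+1)^H-1}{N^H},
$$

which tends to $1$ as $q\to\infty$. The smooth observable is $1-\prod_{t=1}^H(1-\varphi(\theta_t))$.

**Bounded data.** Replace each $z_i$ by $z_i'=\frac23+\frac{z_i-1}{3q^m}\in[0,1]$. An affine map preserves agreement of moments through degree $m$. Also, $\frac34z_i'\ge\frac12$ exactly when $i\ge1$, so the one-step gap is still $Q/N$. For (e), use a smooth step that rises from $0$ to $1$ between $\frac34z_0'$ and $\frac12$. ∎
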